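# The Computational Value of a Hierarchy in Top-Down Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down forecasters use a given hierarchy to split a total among $m$ bottom-level series. A general multivariate model could in principle learn the same structure from data, so it is unclear what the hierarchy is worth. We answer this for the Dirichlet proportions model under log loss. We assume $n$ i.i.d. observations of the proportions, bounded depth, and Dirichlet parameters that are at least one and on average comparable to the smallest. Up to logarithmic factors, the optimal excess loss per series is $1/n$ whether or not the hierarchy is known. Without the hierarchy, we give a polynomial-time forecaster with loss $\sqrt{\min(m,n)}/n$, again up to logarithmic factors. Under the planted clique conjecture, no polynomial-time forecaster with an efficiently computable density improves this exponent, for any polynomial relation between $m$ and $n$. Thus, when series outnumber time steps, withholding the hierarchy turns the rate $1/n$ into $1/\sqrt n$. If non-Dirichlet proportions are allowed, then under the learning with errors assumption no polynomial rate survives.

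## 1 Introduction

Retail sales, electricity demand and tourist counts are recorded as large collections of series that add up along a hierarchy. A forecast of such a collection should be a probability distribution, and its samples should add up in the same way. The top-down approach achieves this by forecasting the total and the proportions in which each parent splits among its children.

Das, Kong, Paria and Sen (2022) built a top-down forecaster with Dirichlet proportions and obtained strong empirical results. To explain them, they proved that in a two-level linear model, fitting each child by its own least squares regression can be much worse than fitting the root and the proportions.

That comparison leaves out the natural competitor. A modern bottom-up method fits one joint model to all bottom-level series and sums its samples. It is automatically coherent, and it is free to share information across series or to discover the hierarchy. We call a forecaster *blind* if it sees all bottom-level series but not the hierarchy. Can a blind forecaster match a top-down one?

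In this paper we show that it can with unlimited computation and, under the planted clique conjecture, that it cannot in polynomial time. We also determine the size of the gap. The table gives the optimal excess log loss per series, for i.i.d. Dirichlet proportions with bounded depth and comparable parameters that are at least one. It holds for polynomially related $m$ and $n$, up to factors $m^{o(1)}$. The lower bounds in the last row use the conjecture.

| Forecaster | $n\le m$ | $n\ge m$ |
|---|---|---|
| Top-down, polynomial time | $1/n$ | $1/n$ |
| Blind, unlimited time | $1/n$ | $1/n$ |
| Blind, polynomial time | $1/\sqrt n$ | $\sqrt m/n$ |

The first column is the regime of the large retail benchmarks. For example, M5 as used by Das et al. has $m=3049$ and $n=1913$. There the joint law cannot be learned to small total variation distance, and the loss per series is the meaningful quantity.

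Our blind forecaster recovers the nodes that the data can certify. We show that the dependence caused by the remaining nodes is small in nuclear norm, and that linear prediction captures it even though the data are not Gaussian.

Our lower bound covers every forecaster whose density can be evaluated, whatever its architecture. The difficulty is that a forecast which beats our rate may still be polynomially many nats from the truth, and it need not display any tree. We show how to extract a planted clique from it using only evaluations of its density.

Finally, we show that some assumption on the proportions is necessary. Under learning with errors, multiplying some split densities by bounded factors makes the hierarchy worth more than any polynomial amount of data.

## 2 Background

**Hierarchy.** A hierarchy $T$ is a rooted tree with leaves $1,\dots,m$ in which every internal node has at least two children. We identify a node with its set of leaves. A *family* is an internal node together with its children. Let $X_i$ be the share of series $i$ in the total, and let $X_v=\sum_{i\in v}X_i$.

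As in the theoretical section of Das et al., the shares are i.i.d. over time and independent of the total. The total is observed with or without the hierarchy, so we leave it out. Any distribution on the simplex gives a coherent forecast by summation.

**Dirichlet proportions.** Each non-root node has a parameter $\alpha_v>0$. For internal $v$, let $\beta_v$ be the sum of its children's parameters. The vectors $(X_c/X_v)_{c\text{ child of }v}$ are independent and Dirichlet with parameters $(\alpha_c)$. Inserting a node with $\alpha_v=\beta_v$ above some siblings does not change the law, so any tree can be refined to a binary one.

For $a\ge1$, let $\mathcal P(m,h,\kappa,a)$ be the class of these laws with depth at most $h$ and
$$\min_v\alpha_v\ge a,\qquad \sum_v\alpha_v\le\kappa am .$$
We assume no separation between $\alpha_v$ and $\beta_v$, so the tree need not be recoverable. Put $\Lambda=h\kappa\log(2amn)$. The notation $\tilde O$ hides a fixed power of $\Lambda$.

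**Objective.** A forecaster knows $h,\kappa,a$, receives $n$ samples from $P$, and outputs a law $Q$ with density $q$ on the simplex. Its excess log loss per series is $\mathrm{KL}(P\|Q)/m$. It *achieves* $\ell$ on a class if, for every $P$ in the class, this loss is at most $\ell$ with probability at least $0.9$.

A forecaster is *efficient* if both training and evaluation of $q$ take time polynomial in $m,n,\kappa,a$. As is customary, we ignore rounding errors in real arithmetic and one-dimensional integration.

**Hardness assumptions.**

*Planted clique.* Fix $\gamma\in(0,1/2)$ and plant a clique of size $\Theta(N^{1/2-\gamma})$ at random in $G(N,1/2)$. Every randomized polynomial-time algorithm finds it with probability $N^{-\omega(1)}$. Hirahara and Shimizu (2024) prove the equivalence of many variants of this conjecture, including those with large and with merely non-negligible success probability.

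*Learning with errors (LWE).* Let $s\in\{0,1\}^k$ be uniform. Consider samples $(u,\langle u,s\rangle+e\bmod1)$, where $u$ is uniform on $[0,1)^k$ and $e$ is a centered Gaussian with $\mathbb E\cos2\pi e=1/2$. No polynomial-time algorithm distinguishes them from uniform samples with non-negligible advantage. For reductions from standard LWE to binary secrets and continuous samples, see Brakerski et al. (2013) and Gupte et al. (2022).

Related work is discussed in Appendix A.

## 3 The Model

We now describe an efficient blind forecaster. Split the sample into two halves. For a large absolute constant $C$, set
$$\epsilon=\frac{\Lambda^C}{a\sqrt n},\qquad \eta=(8h+16)\epsilon,\qquad \tau=\Lambda^C\sqrt{m/n}.$$
Let $\psi$ be the digamma function. If any step below is undefined, output the uniform density.

**Certifying nodes.** From the first half, compute the sample covariances $\hat C_{ij}$ of $\log X_i$ and $\log X_j$. We build a tree $\hat T$ from the root down. At an internal node $r$, let $H(f,t)$ be the graph on $r$ that joins $i\ne j$ when $|\hat C_{ij}-f|>t$.

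1. Choose $f$ among the entries $\hat C_{ij}$ so that $H(f,2\epsilon)$ is disconnected.
2. Call a set of at least two leaves *stable* if, for some $s\in\{1,\dots,h+1\}$, it is a connected component of both $H(f,(4s+1)\epsilon)$ and $H(f,(4s+3)\epsilon)$.
3. Make the maximal stable sets and the remaining single leaves the children of $r$, and recurse.

With $\hat v$ the sample variance of $\log X_r$, also define $\hat\alpha_r$ by
$$\psi'(\hat\alpha_r)=\min\{\psi'(a),\ \hat v-f+4\epsilon\}.$$

**Modeling a family.** Fix a family of $\hat T$ with parent $r$ and $k$ children. In the second half of the sample, multiply each observed vector of its proportions by an independent $\mathrm{Gamma}(\hat\alpha_r,1)$ variable. Call the result $Y\in\mathbb R_+^k$, and let $\hat\mu,\hat V$ be its sample mean and covariance.

If $\tau>1/100$, put $V'=\operatorname{diag}\hat V$. Otherwise let $V'$ solve
$$\min\ \big\|\hat V^{-1/2}(V'-\operatorname{diag}\hat V)\hat V^{-1/2}\big\|_F\quad\text{subject to}\quad(1-\tau)\hat V\preceq V'\preceq(1+\tau)\hat V.\tag{1}$$
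This amounts to clipping eigenvalues.

Under $N(\hat\mu,V')$, coordinate $i$ has an affine conditional mean and a constant conditional variance $V_i'$ given the earlier coordinates. We model $Y_i$ given $Y_{<i}$ as a gamma variable. Its shape is $t_i=\hat\mu_i^2/V_i'$, and its mean is that affine function clipped to $[\hat\mu_i/2,2\hat\mu_i]$.

**Inference.** Sample $Y$ independently for each family, normalize it to sum to one, and multiply the proportions down $\hat T$. Evaluating the density takes one one-dimensional integral per family.

## 4 Theoretical comparison of top-down and blind forecasting

We first show that the hierarchy has almost no statistical value. All proofs are in Appendix B.

**Theorem 4.1 (Statistical rates).** On $\mathcal P(m,h,\kappa,a)$:

(a) An efficient top-down forecaster that is given $T$ achieves $O(\log(\kappa amn)/n)$.

(b) A blind forecaster with unlimited time achieves the same bound.

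(c) If $h,\kappa\ge2$ and $m$ is large, no forecaster achieves $c_0/n$, even given $T$. Here $c_0>0$ is an absolute constant.

The next two theorems are our main result.

**Theorem 4.2 (Efficient blind forecasting).** There is an absolute constant $C_0$ such that, if $n\ge\Lambda^{C_0}$, the forecaster of Section 3 achieves
$$\tilde O\Big(\frac{\sqrt{\min(m,n)}}{n}\Big)\quad\text{on }\mathcal P(m,h,\kappa,a).$$

**Theorem 4.3 (Matching lower bound).** Assume the planted clique conjecture. Fix $c,\delta>0$, let $n=\lceil m^c\rceil$, and let $a=(mn)^{C_1}$ for a large absolute constant $C_1$. No efficient blind forecaster achieves, for all large $m$,
$$m^{-\delta}\,\frac{\sqrt{\min(m,n)}}{n}\quad\text{on }\mathcal P(m,4,10,a).$$

Combining the three theorems gives the value of the hierarchy.

**Corollary 4.4.** Under the hypotheses of Theorem 4.3, fix constants $h\ge4$ and $\kappa\ge10$. On $\mathcal P(m,h,\kappa,a)$, an efficient blind forecaster comes within a factor $\tilde O(\sqrt{\min(m,n)})$ of the optimal top-down loss. For every $\delta'>0$, none comes within a factor $\min(m,n)^{1/2-\delta'}$ for all large $m$.

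Theorem 4.2 fails for general independent proportions.

**Theorem 4.5 (Beyond Dirichlet proportions).** Assume LWE. Fix $c,\delta>0$ and let $n=\lceil m^c\rceil$. There is a class of depth-three models with independent proportions, in which every family is Dirichlet or is a binary split with density within a constant factor of a beta density, such that:

(a) The hierarchy determines the law, so a forecaster that is given it has zero loss.

(b) A blind forecaster with unlimited time achieves $O(1/n)$.

(c) No blind forecaster with training and evaluation time polynomial in $m,n$ achieves $m^{-\delta}$ for all large $m$.

## 5 Conclusion

In the Dirichlet setting studied here, the advantage of a given hierarchy is computational. Under the planted clique conjecture, it is a factor of about $\sqrt{\min(m,n)}$ over the best efficient blind forecaster.

Our bounds are worst-case and concern log loss. The lower bounds carry over to any model of predicted proportions that contains the constant ones, but the upper bounds are proved only for i.i.d. proportions. Theorem 4.2 also excludes parameters below one, depends polynomially on $h$ and $\kappa$, and uses forecasts of the proportions that are not themselves Dirichlet. Removing these restrictions remains open.

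## References

- Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehlé. Classical hardness of learning with errors. STOC, 2013.
- M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
- J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
- S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
- D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291, 2022.
- A. Cini, D. Mandic and C. Alippi. Graph-based time series clustering for end-to-end hierarchical forecasting. ICML, 2024.
- A. Das, W. Kong, B. Paria and R. Sen. Dirichlet proportions model for hierarchically coherent probabilistic forecasting. arXiv:2204.10414, 2022.
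- C. Daskalakis, E. Mossel and S. Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. *SIAM J. Discrete Math.*, 2011.
- S. Y. Dennis. On the hyper-Dirichlet type 1 and hyper-Liouville distributions. *Comm. Statist. Theory Methods*, 1991.
- L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- C. Gao, Z. Ma and H. Zhou. Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.*, 2017.
- A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.
- S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
- Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
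- O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. FOCS, 2008.
- J. Soloff, A. Guntuboyina and M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- L. Zambon, D. Azzimonti and G. Corani. End-to-end probabilistic hierarchical forecasting of large hierarchies via probabilistic top-down. arXiv:2606.26774, 2026.
- B. Zhang, A. Panagiotelis and H. Li. Constructing hierarchical time series through clustering: Is there an optimal way for forecasting? *Int. J. Forecasting*, 2025.

## Appendix A. Related Work

**Hierarchical forecasting.** Das et al. (2022) and Zambon et al. (2026) develop probabilistic top-down methods for a given hierarchy. Cini et al. (2024) learn hierarchies from data, and Zhang et al. (2025) study empirically whether learned hierarchies can replace natural ones. The law of the shares is the Dirichlet-tree distribution of Dennis (1991).

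**Learning trees.** Choo et al. (2022) learn latent-tree Ising models in total variation with polynomially many samples, and ask whether that problem has a computational gap. Our model is different: its internal nodes are sums of leaves, and its edge lengths can have either sign. Certifying long edges while contracting short ones follows an idea of Daskalakis et al. (2011).

Soloff et al. (2020) obtain a per-coordinate rate of about $n^{-1/2}$ for Gaussians with nonnegative partial correlations. Bounding a squared error by a nuclear norm times an operator norm is standard in matrix estimation (Chatterjee, 2015).

**Computational lower bounds.** Our hard instances are relatives of sparse PCA and sparse CCA (Berthet and Rigollet, 2013; Gao et al., 2017). Hidden blocks of size about $\sqrt m$ also drive the graphon barrier of Luo and Gao (2024). The Gaussianization and cloning of a graph come from Ma and Wu (2015) and Brennan et al. (2018).

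Our replacement of true samples by selected null samples is in the spirit of dense model theorems (Reingold et al., 2008). Theorem 4.5 adapts to the simplex the rejection sampling of Bruna et al. (2021) and Gupte et al. (2022).

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

We use the following bound (Yang and Barron, 1999). Put the uniform prior on a finite set $\mathcal N$ of laws, and average the Bayes predictive densities after $0,\dots,n-1$ observations. The result satisfies
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\min_{P'\in\mathcal N}\mathrm{KL}(P\|P')+\frac{\log|\mathcal N|}{n}.\tag{2}$$
For parameters at least one, the Dirichlet log-partition function has Hessian at most $2I$. Hence two models on the same tree have KL divergence at most $\sum_v(\alpha_v-\alpha'_v)^2$.

Take a grid of mesh $n^{-1/2}$ in $[1,\kappa am]$. For (b), apply (2) to all trees with grid parameters; there are at most $(2m)^{2m}$ trees. For (a), refine $T$ to a binary tree and apply (2) to each beta split separately, which uses polynomially many grid points. Markov's inequality finishes both parts.

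For (c), let the root have $\lfloor m/2\rfloor$ children with two leaves each, and possibly one further leaf. The $j$th pair has parameters $(a+\sigma_j\zeta\sqrt{a/n},\,a)$, where the $\sigma_j$ are independent fair bits and $\zeta$ is a small constant. All other parameters equal $a$. The two possible beta laws have KL divergence and squared Hellinger distance $\Theta(\zeta^2/n)$.

Given the data, the bits remain independent. With probability $1-o(1)$, at least half have posterior mean in $[1/3,2/3]$. Expand the divergence between the true and forecast laws of the splits by the chain rule. Given $\sigma_{<j}$, the Hellinger triangle inequality makes the $j$th term $\Omega(1/n)$ for at least one value of $\sigma_j$. So the sum is $\Omega(m/n)$ with probability $1-o(1)$. ∎

### B.2 Proof of Theorem 4.2

#### B.2.1 The certified tree

**Lemma B.1.** With probability at least $0.99$, the following hold.

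- Every node of $\hat T$ is a node of $T$.
- Every other node $v$ of $T$ satisfies $|1/\alpha_v-1/\beta_v|\le\eta$.
- Every internal node $r$ of $\hat T$ satisfies $a\le\hat\alpha_r\le\beta_r$ and $|1/\hat\alpha_r-1/\beta_r|\le\eta$.

*Proof.* For internal $v$ put $g_v=\psi'(\alpha_v)-\psi'(\beta_v)$, dropping the first term at the root, and let $C_v=\sum_{u\supseteq v}g_u$. The covariances of log-Dirichlet variables give
$$\operatorname{Cov}(\log X_i,\log X_j)=C_{i\vee j}\quad(i\ne j),\qquad\operatorname{Var}\log X_v=C_v+\psi'(\beta_v),$$
where $i\vee j$ is the lowest common ancestor.

Each $\log X_v$ is a sum of independent log-concave variables and has variance at most $2h/a$. It is therefore log-concave and has exponential tails at that scale. By truncation and Hoeffding's inequality, all the displayed quantities are estimated within $\epsilon$ with probability $0.99$.

Suppose that $r$ is a node of $T$. Define $H^*(f,t)$ like $H(f,t)$, using the true covariances. Then
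$$H(f,t+\epsilon)\subseteq H^*(f,t)\subseteq H(f,t-\epsilon).$$
The non-singleton components of $H^*(f,t)$ are exactly the maximal internal nodes $v\subseteq r$ with $|C_v-f|>t$, because a complete multipartite graph is connected.

Any $\hat C_{ij}$ with $i\vee j=r$ is a valid choice of $f$. For any valid choice, $H^*(f,3\epsilon)$ is disconnected, so $|C_r-f|\le3\epsilon$. A stable set is a component of $H^*(f,(4s+2)\epsilon)$, and hence a node of $T$ other than $r$. The first claim follows by induction.

Let $w\subseteq r$ be internal with $|C_w-f|>(4h+8)\epsilon$. At most $h$ internal nodes $u$ contain $w$. So one of the $h+1$ intervals $(4s\epsilon,(4s+4)\epsilon]$ contains none of their values $|C_u-f|$. The component of $H^*$ containing $w$ is the same at both ends of that interval, and it is therefore stable.

Now let $v\notin\hat T$, and let $r$ be the smallest node of $\hat T$ containing it. Neither $v$ nor its parent lies in a stable set of $r$. Hence $|g_v|\le2(4h+8)\epsilon=\eta$. Similarly, $a\le\hat\alpha_r$ and $0\le\psi'(\hat\alpha_r)-\psi'(\beta_r)\le8\epsilon$. Finally, $|\psi''(t)|\ge t^{-2}$ gives $|1/s-1/t|\le|\psi'(s)-\psi'(t)|$. ∎

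Condition on this event. Different families of $\hat T$ have independent proportions, so the KL divergence is a sum over families. Normalizing $Y$ cannot increase it. It therefore suffices to bound the divergence for $Y$ in each family.

Fix a family with parent $r$. Its *block* is the part of $T$ from $r$ down to its $k$ children in $\hat T$, which we now regard as leaves $1,\dots,k$. Within the block, write $\alpha_r$ for $\hat\alpha_r$, let $\mathcal I$ be the set of internal nodes, and set
$$S=\sum_v\alpha_v,\qquad R=\eta S.$$
The values of $S$ sum to at most $2\kappa am$ over all blocks. Consequently
$$\sum_{\text{blocks}}R=\tilde O(m/\sqrt n),\qquad k/\sqrt n\le R,\qquad\eta\sqrt S=\tilde O(\tau).\tag{3}$$
The theorem follows once we show that each block contributes $\tilde O(R\min(1,\tau))$.

#### B.2.2 Structure of a block

For $v\in\mathcal I$, put $c_v=1/\alpha_v-1/\beta_v$ and $\gamma_v=c_v/(1+1/\beta_v)$. Both are at most $\eta$ in absolute value. The hypothesis on $n$ lets us assume that $h\eta\log(mn)$ is below any fixed constant.

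Let $\mu_v=\mathbb EY_v$, $x_i=Y_i/\mu_i-1$, $\Sigma=\operatorname{Cov}(x)$ and $\bar x_i=\mathbb E[x_i\mid Y_{<i}]$. Unmarked norms of random variables are $L^2$ norms. With respect to $\prod_i dy_i/y_i$, the density of $Y$ is
$$p(y)=\frac{\prod_{v\in\mathcal I}\Gamma(\beta_v)}{\prod_v\Gamma(\alpha_v)}\,e^{-y_r}\prod_iy_i^{\alpha_i}\prod_{v\in\mathcal I}y_v^{\alpha_v-\beta_v}.\tag{4}$$

**Lemma B.2.**

(a) $\Sigma=\sum_v\tilde c_v\mathbf 1_v\mathbf 1_v^\top$ with $|\tilde c_v|\le2\eta$ for $v\in\mathcal I$, and
$$\Sigma_{ii}=\frac1{\alpha_i}+\Big(1+\frac1{\alpha_i}\Big)\sum_{v\in\mathcal I,\,v\ni i}\gamma_v+O(h^2\eta^2)\le2.$$

(b) $\sum_v\mathbf 1_v^\top\Sigma^{-1}\mathbf 1_v\le(h+1)S$, where the sum includes the leaves.

(c) $\|\bar x_i\|\le2h\eta\sqrt S$.

(d) Every affine function $\ell$ of $x$ has $\|\ell\|_j=O(j^3)\|\ell\|$ for integers $2\le j\le1/(h\eta)$.

(e) $\det\Sigma=\dfrac{\prod_{v\in\mathcal I}\beta_v}{\prod_v\alpha_v}\prod_{v\in\mathcal I}(1+\gamma_v)^{|v|-1}$, where $|v|$ counts leaves of the block.

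*Proof.* (a) Dirichlet moments give
$$1+\Sigma_{ij}=(1+\mathbf 1_{i=j}/\alpha_i)\prod_{v\in\mathcal I,\ v\ni i,j}(1+\gamma_v).$$
Telescope this product from the root.

(b) Let $\partial_v$ be the derivative in the direction $\mathbf 1_v$ in the coordinates $\log y$. By (4),
$$s_v:=-\partial_v\log p=Y_v-\alpha_v-\sum_{u\supsetneq v}(\alpha_u-\beta_u)\frac{Y_v}{Y_u}.$$
Integration by parts gives $\mathbb Es_v=0$, $\mathbb E[s_vx]=\mathbf 1_v$ and
$$\mathbb Es_v^2=\mathbb E\,\partial_vs_v=\alpha_v+\sum_{u\supsetneq v}(\alpha_u-\beta_u)\,\mathbb E\frac{Y_v^2}{Y_u^2}\le\sum_{u\supseteq v}\alpha_u\,\mathbb E\frac{Y_v}{Y_u}\le S.$$
Projecting $s_v$ onto the span of $x$ shows that $\mathbf 1_v^\top\Sigma^{-1}\mathbf 1_v\le\mathbb Es_v^2$. Now sum over $v$, using $\sum_{v\subseteq u}Y_v/Y_u\le h+1$.

(c) Put $c_{\{i\}}=1/\alpha_i$ and $w_{iv}=(Y_i/\mu_i)/(Y_v/\mu_v)$. We claim the exact identity
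$$x_i=\sum_{v\ni i}c_vw_{iv}s_v.\tag{5}$$
Index the path from $r$ to $i$ by $0,\dots,l$. Let $\rho_j=s_j/Y_j$, $\lambda_j=\mu_j/\alpha_j$ and $\lambda_{l+1}=0$. Since $\lambda_j=\mu_{j-1}/\beta_{j-1}$ for $1\le j\le l$,
$$c_j\mu_j=\lambda_j-\lambda_{j+1},\qquad\lambda_0\rho_0=1-\frac{\mu_0}{Y_0},\qquad\lambda_j(\rho_j-\rho_{j-1})=\frac{\mu_{j-1}}{Y_{j-1}}-\frac{\mu_j}{Y_j}.$$
Summation by parts gives $\sum_jc_j\mu_j\rho_j=1-\mu_l/Y_l$. Multiplying by $Y_l/\mu_l$ proves (5).

The leaf term of (5) has mean zero given all other leaves. In each remaining term, $w_{iv}$ depends only on proportions inside $v$, so it is independent of $s_v$. Also $\mathbb Ew_{iv}^2\le1+\Sigma_{ii}\le3$. Each of these at most $h$ terms thus has norm at most $\eta\sqrt{3S}$.

(d) Refine the block to a binary tree, so that new nodes have $\gamma_u=0$. For a node $u$ with children $u',u''$, let
$$\xi_u=Y_u\Big(\frac{Y_{u'}}{Y_u}-\frac{\mu_{u'}}{\mu_u}\Big).$$
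Together with $Y_r-\mu_r$, these are martingale differences in top-down order. The vector $Y-\mu$ is their image under a linear map of determinant $\pm1$. Moreover,
$$\mathbb E(Y_u/\mu_u)^j=\prod_{l<j}\Big[(1+l/\alpha_u)\prod_{w\supsetneq u}\frac{1+l/\alpha_w}{1+l/\beta_w}\Big]\le j!\,e^{j^2h\eta}.$$
Beta and gamma laws with parameters at least one are log-concave, so their centered $L^j$ norms are $O(j)$ times their standard deviations. By independence, $\|\xi_u\|_j=O(j^2)\|\xi_u\|$. Burkholder's inequality gives (d).

(e) The determinant of $\operatorname{Cov}(Y)$ is $\alpha_r\prod_u\mathbb E\xi_u^2$, and
$$\mathbb E\xi_u^2=\frac{\mu_{u'}^2\mu_{u''}^2}{\mu_u^2}\cdot\frac{\beta_u}{\alpha_{u'}\alpha_{u''}}\prod_{w\supseteq u}(1+\gamma_w).$$
Multiply these, using $\mu_r=\alpha_r$ and the fact that $w$ contains $|w|-1$ binary splits. Then divide by $\prod_i\mu_i^2$. ∎

Let $\ell_i^*$ be the best linear predictor of $x_i$ from $x_{<i}$, and let $\sigma_i^2$ be its residual variance. Suppose that $E$ is diagonal with $|E_{ii}-\Sigma_{ii}|=\tilde O(\eta)$. By (a), $E-\Sigma$ is a combination of the matrices $\mathbf 1_v\mathbf 1_v^\top$ with coefficients $\tilde O(\eta)$. So (b) bounds its whitened nuclear norm:
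$$\|\Sigma^{-1/2}(E-\Sigma)\Sigma^{-1/2}\|_*=\tilde O(R).\tag{6}$$
We have $\sigma_i^{-2}\le(\Sigma^{-1})_{ii}$. Using (b), and taking the trace in (6) with $E=\operatorname{diag}\Sigma$, we obtain
$$\sum_i\sigma_i^{-2}=\tilde O(S),\qquad\sum_i\frac{\|\ell_i^*\|^2}{\sigma_i^2}=\sum_i\Big(\frac{\Sigma_{ii}}{\sigma_i^2}-1\Big)=\tilde O(R).\tag{7}$$

#### B.2.3 Comparison with the Gaussian loss

**Lemma B.3.** Let $t_i>0$, let $\ell_i$ be affine in $x_{<i}$, and let $\hat\mu_i/\mu_i\in[0.9,1.1]$. Under $Q$, let $Y_i$ given $Y_{<i}$ be gamma with shape $t_i$ and mean $\nu_i$, where $\nu_i$ is $\mu_i(1+\ell_i)$ clipped to $[\hat\mu_i/2,2\hat\mu_i]$. Then $\mathrm{KL}(p\|q)\le G+\tilde O(Z)$, where
$$G=\frac12\sum_i\big[t_i\|x_i-\ell_i\|^2-1-\log(t_i\sigma_i^2)\big],$$
$$Z=\sum_it_i\Big[\eta^2+\Big(\frac1{t_i}-\frac1{\alpha_i}\Big)^2+\|\ell_i\|^2\big(\|\ell_i\|+\|\bar x_i\|\big)\Big].$$

*Proof.* Let $\omega(t)=\log\Gamma(t)-(t-\frac12)\log t+t$. The standard trigamma bounds give $0<\omega''(t)<1/(6t^3)$. Write
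$$\chi(t)=t\omega'(t)-\omega(t),\qquad\varphi(z)=z-1-\log z,\qquad[F]_v=F(\alpha_v)-F(\beta_v).$$
In this proof, sums over $v$ range over $\mathcal I$.

For any node $w$, we have $\mathbb E\log Y_w=\sum_{u\supseteq w}\psi(\alpha_u)-\sum_{u\supsetneq w}\psi(\beta_u)$. By (4), $\mathbb E\log p=\sum_iF(\alpha_i)+\sum_v[F]_v$, where
$$F(t)=t\psi(t)-t-\log\Gamma(t)=\tfrac12\log t-\tfrac12+\chi(t).$$
Lemma B.2(e) and $\det\Sigma=\prod_i\sigma_i^2$ now give
$$\mathbb E\log p\le-\frac12\sum_i(1+\log\sigma_i^2)+\frac12\sum_v(|v|-1)\gamma_v+\sum_i\chi(\alpha_i)+\sum_v[\chi]_v.\tag{8}$$

With respect to the same measure,
$$-\log q=\sum_i\big[-\tfrac12\log t_i+\omega(t_i)+t_i\varphi(Y_i/\nu_i)\big].$$
Write $\nu_i=\mu_i(1+z)$. Then
$$\varphi(Y_i/\nu_i)-\varphi(Y_i/\mu_i)=\log(1+z)-\frac z{1+z}-x_i\frac z{1+z}.$$
Here $1+z\in[0.45,2.2]$, and $z=\ell_i$ whenever $|\ell_i|\le0.4$. So for every value of $\ell_i$, the first two terms equal $\ell_i^2/2+O(|\ell_i|^3)$, and $z/(1+z)=\ell_i+O(\ell_i^2)$. Condition on $Y_{<i}$ and apply Lemma B.2(d) with $j=4$. This yields
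$$\mathbb E\varphi(Y_i/\nu_i)=\mathbb E\varphi(Y_i/\mu_i)-\tfrac12\Sigma_{ii}+\tfrac12\|x_i-\ell_i\|^2+O\big(\|\ell_i\|^2(\|\ell_i\|+\|\bar x_i\|)\big).$$
Since $\mathbb E\varphi(Y_i/\mu_i)=\log\mu_i-\mathbb E\log Y_i$ and $\log t-\psi(t)=\frac1{2t}-\omega'(t)$, Lemma B.2(a) gives
$$\mathbb E\varphi(Y_i/\mu_i)-\tfrac12\Sigma_{ii}=-\omega'(\alpha_i)-\sum_{v\ni i}[\omega']_v+\frac12\sum_{v\ni i}\gamma_v\Big(\frac1{\beta_v}-\frac1{\alpha_i}\Big)+O(h^2\eta^2).$$

Add $-\mathbb E\log q$ to (8), and put $t_v=\sum_{i\in v}t_i$. We get $\mathrm{KL}(p\|q)\le G+\tilde O(Z)+I_1+I_2+I_3$, where
$$I_1=\sum_i\int_{\alpha_i}^{t_i}(t_i-s)\,\omega''(s)\,ds,\qquad I_2=\sum_v\int_{\beta_v}^{\alpha_v}(s-t_v)\,\omega''(s)\,ds,$$
$$I_3=\frac12\sum_v\gamma_v\Big[\sum_{i\in v}\Big(1-\frac{t_i}{\alpha_i}\Big)-\Big(1-\frac{t_v}{\beta_v}\Big)\Big].$$
The bound on $\omega''$ gives
$$I_1\le\frac1{12}\sum_it_i\Big(\frac1{t_i}-\frac1{\alpha_i}\Big)^2,\qquad|I_2|\le\eta\sum_v\big(|1-t_v/\beta_v|+\eta t_v\big).$$

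The map $(z_c)\mapsto(\sum_c1/z_c)^{-1}$ is 1-Lipschitz in the maximum norm. Induction on the height of $v$ therefore gives $|1/\beta_v-1/\sum_{i\in v}\alpha_i|\le h\eta$. It follows that
$$|1-t_v/\beta_v|\le\sum_{i\in v}|1-t_i/\alpha_i|+h\eta t_v.$$
Each leaf lies in at most $h$ internal nodes, and $2\eta|1-t_i/\alpha_i|\le t_i\eta^2+t_i(1/t_i-1/\alpha_i)^2$. Hence $I_1+I_2+I_3=\tilde O(Z)$. ∎

#### B.2.4 Loss of the estimated model

The estimator commutes with rescaling the coordinates, so we work in the units of $x$. Write $b_i=\hat\mu_i/\mu_i-1$, and write $\hat\Sigma,\Sigma'$ for the rescaled $\hat V,V'$.

By Lemma B.2(d), any linear form in $x$ of unit variance is $\tilde O(1)$, except with probability $(mn)^{-20}$. Truncate at that level and apply the Hoeffding and matrix Bernstein inequalities. With probability $0.99$, in all blocks,
$$|b_i|=\tilde O\big(\sqrt{\Sigma_{ii}/n}\big),\qquad|\hat\Sigma_{ii}/\Sigma_{ii}-1|=\tilde O(n^{-1/2}),\qquad b^\top\Sigma^{-1}b=\tilde O(k/n),$$
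and, if $\tau\le1/100$, also $(1-\tau)\hat\Sigma\preceq\Sigma\preceq(1+\tau)\hat\Sigma$. Since $\Sigma_{ii}=\tilde O(1/a)$, we have $|\hat\Sigma_{ii}-\Sigma_{ii}|=\tilde O(\eta)$.

*Case $\tau>1/100$.* Here $\ell_i=b_i$ and $t_i=(1+b_i)^2/\hat\Sigma_{ii}$, so $|1/t_i-1/\alpha_i|=\tilde O(\eta)$. By (7), $Z=\tilde O(\eta^2S+k/n)$ and
$$2G=\sum_i\big[\varphi(t_i\Sigma_{ii})+t_ib_i^2+\log(\Sigma_{ii}/\sigma_i^2)\big]=\tilde O(k/n+R).$$
By (3), both are $\tilde O(R)$.

*Case $\tau\le1/100$.* The true covariance is feasible in (1). Whiten all matrices by $\hat\Sigma$. The projection inequality and (6) give
$$\|\Sigma'-\Sigma\|_F^2\le\langle\operatorname{diag}\hat\Sigma-\Sigma,\ \Sigma'-\Sigma\rangle\le2\tau\,\|\operatorname{diag}\hat\Sigma-\Sigma\|_*=\tilde O(R\tau).$$
Whitening by $\Sigma$ instead changes these norms by constant factors. Also $(1-3\tau)\Sigma\preceq\Sigma'\preceq(1+3\tau)\Sigma$. Therefore
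$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(b,\Sigma')\big)=\tilde O(R\tau+k/n)=\tilde O(R\tau).$$
Let $\ell_i$ and $v_i$ be the conditional means and variances of $N(b,\Sigma')$. By the chain rule, this divergence equals
$$\frac12\sum_i\big[\varphi(\sigma_i^2/v_i)+\|\ell_i-\ell_i^*\|^2/v_i\big].$$
Since $t_i=(1+b_i)^2/v_i$, we have $t_i\sigma_i^2\in[1/2,2]$ and
$$\sum_i(t_i\sigma_i^2-1)^2+\sum_it_i\|\ell_i-\ell_i^*\|^2=\tilde O(R\tau).\tag{9}$$
In particular, $G=\tilde O(R\tau)$.

To bound $Z$, write $x_i-\ell_i=w^\top(x-b)$ and $x_i-\ell_i^*=w_*^\top x$. The vector $z=w-w_*$ is supported on the coordinates before $i$. Thus $z^\top\Sigma'w=z^\top\Sigma w_*=0$, and
$$z^\top\Sigma z=z^\top(\Sigma-\Sigma')w\le3\tau\,(z^\top\Sigma z)^{1/2}(w^\top\Sigma w)^{1/2}.$$
Also $w^\top\Sigma w=O(1)$ and $|w^\top b|=\tilde O(\tau)$. So $\|\ell_i-\ell_i^*\|=\tilde O(\tau)$. By Lemma B.2(c) and (3), $\|\ell_i^*\|\le\|\bar x_i\|=\tilde O(\tau)$.

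The three parts of $Z$ are now bounded as follows.

- By (7), $\eta^2\sum_it_i=\tilde O(R\eta)=\tilde O(R\tau)$.
- We have $|1/t_i-1/\alpha_i|\le|1/t_i-\sigma_i^2|+\|\ell_i^*\|^2+O(h\eta)$ and $t_i\ge1/4$. So (7) and (9) bound the second part by $\tilde O(R\tau)$.
- By (7) and (9), $\sum_it_i\|\ell_i\|^2=\tilde O(R)$. So the third part is $\tilde O(R\tau)$.

In both cases the block contributes $\tilde O(R\min(1,\tau))$. Summing with (3) and dividing by $m$ proves the theorem. ∎

### B.3 Proof of Theorem 4.3

We use one elementary lemma here and in B.4.

**Lemma B.4.** Suppose that an event $\mathcal E$ has $P(\mathcal E)\ge1-\zeta$ and $P_0(\mathcal E)\le e^{-2t}$. For any density $q$, the set $\mathcal S=\{q>e^tp_0\}$ satisfies
$$P_0(\mathcal S)\le e^{-t},\qquad P(\mathcal S)\ge1-\zeta-\frac{\mathrm{KL}(P\|Q)+1}{t}.$$

*Proof.* The first bound is Markov's inequality. For the second, $B=\mathcal E\setminus\mathcal S$ has $Q(B)\le e^{-t}$, and $\mathrm{KL}(P\|Q)\ge P(B)\log(1/Q(B))-\log2$. ∎

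#### B.3.1 The hard instances

We may assume that $\delta\le1/2$. Put $\gamma=\delta/20$ and $m_0=\min(m,n)$, and define
$$d=\lfloor m_0/8\rfloor,\quad k=\lfloor d^{1/2-\gamma}\rfloor,\quad r=\lfloor d/k\rfloor,\quad J=\lfloor m/m_0\rfloor,\quad\theta=\frac{d^{-3\gamma}k}{\sqrt n}\le d^{-4\gamma}.$$
Let $D=Jr\theta^2\asymp m\,d^{1/2-7\gamma}/n$. A forecaster that contradicts the theorem has, with probability at least $0.9$,
$$\mathrm{KL}(P\|Q)\le m^{-\delta/2}D.\tag{10}$$

Set aside $J$ disjoint *regions* of leaves, each with $2d$ left and $2d$ right coordinates. A *pattern* in a region is a list of pairs $(A_j,B_j)_{j\le r}$. The $A_j$ are disjoint left $k$-sets and the $B_j$ are disjoint right $k$-sets. With $u_j=\mathbf 1_{A_j}/\sqrt k$ and $v_j=\mathbf 1_{B_j}/\sqrt k$, draw the left and right coordinates as
$$y\sim N(0,I),\qquad z=\theta\sum_jv_ju_j^\top y+N(0,I).\tag{11}$$
Regions are independent, and the remaining coordinates are standard Gaussian. This defines a vector $g\in\mathbb R^m$.

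The covariance of $(u_j^\top y,v_j^\top z)$ has eigenvalues $\lambda_\pm=1\pm\theta+O(\theta^2)$. Its top eigenvector is $(1,\varrho)$ with $\varrho=1+O(\theta)$. Let $\pi$ be the probability vector proportional to $\varrho^2$ on right coordinates and to $1$ elsewhere. With $s=\sqrt\pi$ and $b=2am$, define
$$\Phi(g)=\pi+b^{-1/2}\operatorname{diag}(s)(I-ss^\top)g.$$
This map does not depend on the patterns. Let $\tilde P$ be the law of $\Phi(g)$, and let $P_0$ be its law when $g$ is standard Gaussian.

**Lemma B.5.** For all patterns, $\tilde P$ is within total variation $(mn)^{-3}$ of some $P\in\mathcal P(m,4,10,a)$.

*Proof.* Let $U$ be the union of all pairs in all regions. The root has children $U$ and $U^c$. The children of $U$ are the sets $A_j\cup B_j$, each of which splits into $A_j$ and $B_j$. The nodes $A_j$, $B_j$ and $U^c$ split into leaves.

Set $\lambda_U=\lambda_+$, $\lambda_{A_j\cup B_j}=\lambda_-$ and $\lambda_{\rm root}=(1-\pi_U)\lambda_++\pi_U$. Set $\lambda_v=1$ at the other internal nodes. For a child $w$ of $v$, put $\alpha_w=b\pi_w/\lambda_v$. For large $m$, all parameters are at least $a$ and their sum is at most $5b=10am$.

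Let $s_v$ be the restriction of $s$ to $v$. Let $\Pi_v$ project onto the part of $\operatorname{span}\{s_w:w\text{ child of }v\}$ orthogonal to $s_v$. By the choice of $\varrho$, the covariance of $(I-ss^\top)g$ is $\sum_v\lambda_v\Pi_v$.

Under $P$, write $X=\pi+b^{-1/2}\operatorname{diag}(s)g'$ with $g'\perp s$. The density of $X$ is proportional to
$$\prod_iX_i^{-1}\prod_w(X_w/X_{\operatorname{parent}(w)})^{\alpha_w}.$$
On $\|g'\|\le b^{1/10}$, Taylor expansion shows that its logarithm is
$$\text{const}-\frac12\sum_v\|\Pi_vg'\|^2/\lambda_v+O(m^{O(1)}b^{-1/5}).$$
Under both laws $\mathbb E\|g'\|^2=O(m)$, so both put mass $1-O(mb^{-1/5})$ on this ball. Taking $C_1$ large proves the lemma. ∎

We may therefore train the forecaster on samples from $\tilde P$, and (10) still holds with probability $0.89$. If a sample leaves the simplex, use the uniform forecast.

Relative to $P_0$, the Gaussian law $\tilde P$ has $2Jr$ covariance eigenvalues of the form $1\pm\Theta(\theta)$, and the rest equal one. The formula for the Hellinger affinity of Gaussians, and the bound $\mathrm{TV}\ge\frac1{100}\min\{1,(\sum_i(\lambda_i-1)^2)^{1/2}\}$ of Devroye et al. (2018), give
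$$\int\sqrt{\tilde p\,p_0}\le e^{-2c_1D},\qquad\mathrm{TV}(\tilde P,P_0)=\Omega(\min(1,\sqrt D))\tag{12}$$
for an absolute constant $c_1>0$.

#### B.3.2 From a forecast to a test on one region

Consider a randomized test with two inputs. The first is a training sample $W$ of size $n$ from one region with a uniformly random pattern. The second is a further vector in $\mathbb R^{4d}$. Let $w_j$ be the acceptance probability when this vector follows (11) using only the first $j$ pairs of the same pattern.

**Lemma B.6.** There are a polynomial-time test and a number $\xi\in[1/(10J),1]$ such that
$$\frac{w_r+\xi}{w_0+\xi}\ge1+\Omega\big(\min(1,\theta\sqrt r)\big).$$
The test may depend on an index in $\{1,\dots,J\}$.

*Proof.* First suppose that $D\le m^{\delta/4}$. This forces $n\ge m$, so $J=1$. Simulate the coordinates outside the region, train the forecaster, and accept if the image of the test vector under $\Phi$ lies in $\{q>p_0\}$.

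The advantage of this set is at least $\mathrm{TV}(\tilde P,P_0)-2\,\mathrm{TV}(\tilde P,Q)$. When (10) holds, Pinsker's inequality and (12) make this $(1-o(1))\mathrm{TV}(\tilde P,P_0)$. Otherwise the advantage is still at least $-\mathrm{TV}(\tilde P,P_0)$. Hence $w_r-w_0=\Omega(\min(1,\sqrt D))$, and we take $\xi=1$.

Now suppose that $D>m^{\delta/4}$. Then $D/J\ge m^{\Omega(1)}$, because $r\theta^2\asymp d^{1/2-7\gamma}$ whenever $J>1$. Apply Lemma B.4 with $\mathcal E=\{\tilde p>p_0\}$ and $t=c_1D$. The resulting set $\mathcal S$ always has $P_0(\mathcal S)\le e^{-c_1D}$. Averaged over training, it contains a fresh sample from $\tilde P$ with probability at least $0.8$.

Fix the training samples $W_{\le l}$ and test vectors $g_{\le l}$ of the first $l$ regions. Let $F_l(W_{\le l},g_{\le l})$ be the probability that $\Phi(g)\in\mathcal S$ when everything else is simulated afresh, including the patterns of later regions. Then $F_0\ge0.8$. Simulation estimates any value of $F_l$ within $1/(20J)$ in polynomial time, with exponentially small failure probability.

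Run the following process for $l=1,\dots,J$. Draw a pattern and $W_l$. Then draw $10J$ standard Gaussian candidates, and let $\hat g_l$ be the one with the largest estimate of $F_l(W_{\le l},\hat g_{<l},\cdot)$.

Given all training samples, the density of $(\hat g_1,\dots,\hat g_J)$ is at most $(10J)^J$ times the standard Gaussian density. Thus
$$\mathbb EF_J(W_{\le J},\hat g_{\le J})\le(10J)^Je^{-c_1D}=o(1).$$
At some step $l$, the expectation of $F$ therefore drops by at least $0.7/J$. If $g_l$ is a true test vector for region $l$, this says that
$$\mathbb E\big[F_l(W_{\le l},\hat g_{<l},g_l)-F_l(W_{\le l},\hat g_{\le l})\big]\ge0.7/J.$$

The test runs the process up to step $l$, with $W_l=W$. It accepts its input vector if the estimate for that vector strictly exceeds those of all $10J$ candidates. By symmetry, $w_0\le1/(10J)$. On rejection, the difference in the last display is at most $0.1/J$ unless an estimate fails. So $w_r\ge1/(2J)$, and we take $\xi=1/(10J)$. ∎

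By Lemma B.6, some $j\le r$ satisfies
$$w_j-w_{j-1}\ge2\Delta(w_{j-1}+\xi),\qquad\Delta=\Omega\Big(\frac{\min(1,\theta\sqrt r)}{r}\Big).\tag{13}$$
The algorithm below guesses $j$ and the index of the test. This costs a polynomial factor in its success probability.

#### B.3.3 From the test to the clique

**Gaussian matrices.** Take a graph on $2d$ vertices with a planted clique of size $2k$, and split the vertices into two halves. With probability at least $1/(2k+1)$, the clique meets the halves in two $k$-sets $A$ and $B$. Condition on this.

Let $\phi$ be the standard normal density and let $\mu_0=1/\log d$. In the bipartite adjacency matrix, replace each edge by a draw from $N(\mu_0,1)$. Replace each non-edge by a draw from the density proportional to $(2\phi(x)-\phi(x-\mu_0))_+$. Up to total variation $e^{-\Omega(\log^2d)}$, the result is $\mu_0\mathbf 1_A\mathbf 1_B^\top$ plus standard Gaussian noise.

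Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This gives matrices $G,G'$ with mean $\mu\mathbf 1_A\mathbf 1_B^\top$, where $\mu=\mu_0/\sqrt2$, and with independent standard noise.

**Training data.** Let $\mathbf Y,\Xi$ be independent $n\times d$ standard Gaussian matrices, and let $\varsigma=\theta/(\mu k)$. Except with probability $e^{-\Omega(n)}$, we have $\varsigma\|\mathbf Y\|_{\rm op}\le1$. Put
$$\mathbf Z=\varsigma\,\mathbf YG+(I-\varsigma^2\mathbf Y\mathbf Y^\top)^{1/2}\,\Xi .$$
Write $u=\mathbf 1_A/\sqrt k$ and $v=\mathbf 1_B/\sqrt k$. Given $\mathbf Y$, the matrix $\mathbf Z$ is $\theta\,\mathbf Yuv^\top$ plus standard Gaussian noise. So the rows of $(\mathbf Y,\mathbf Z)$ follow (11) with the single pair $(A,B)$.

Use these $d+d$ coordinates as half of a region, with $(A,B)$ as pair $j$. Simulate $r-1$ known pairs in the other half, and permute the left and the right coordinates at random. This gives a training sample $W$ with a uniformly random pattern.

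For $(y,z)\in\mathbb R^{2d}$, form a test vector with $(y,z)$ in the first half and with the second half simulated using pairs $1,\dots,j-1$. Let $f(y,z)\in[0,1]$ be its acceptance probability, given $W$, the known pairs and the permutations. Write $\mathbb E_0$ for expectation under the standard Gaussian law, and $\mathbb E_1$ for expectation under (11) with the pair $(A,B)$.

The averages of $\mathbb E_0f$ and $\mathbb E_1f$ are $w_{j-1}$ and $w_j$. By (13) and $f\le1$, with probability at least $\Delta\xi=d^{-O(1)}$ we have
$$\mathbb E_1f-\mathbb E_0f\ge\Delta(\mathbb E_0f+\xi).\tag{14}$$
Assume (14) from now on.

**A correlated tensor.** With $H_l$ the Hermite polynomials, the likelihood ratio of the two laws is
$$\sum_{l\ge0}\frac{\theta^l}{l!}\,(u^\top y)^l\,H_l(v^\top z).$$
Its $l$th term has norm at most $(2\theta)^l$. Since $\theta\le d^{-4\gamma}$, the terms beyond a constant $l_0=l_0(c,\delta)$ contribute at most $\Delta\xi/2$ to (14).

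Expand $(u^\top y)^l$ in the polynomials $H_i(u^\top y)$ with $i\equiv l\pmod2$. Then for some $i\le l\le l_0$ with $i+l\ge2$,
$$|\langle M,u^{\otimes i}\otimes v^{\otimes l}\rangle|=\Omega(\Delta/\theta)(\mathbb E_0f+\xi),\qquad M=\mathbb E_0\big[f\,H_i(y)\otimes H_l(z)\big].$$
Here $H_i(y)$ and $H_l(z)$ are Hermite tensors.

For any tensor $M'$ of unit Frobenius norm, the polynomial $\langle M',H_i(y)\otimes H_l(z)\rangle$ has bounded degree and bounded norm. By hypercontractivity, it exceeds $(\log d)^{O(1)}$ in absolute value with probability at most $\xi^2$. Splitting on this event and using Cauchy–Schwarz gives the usual level inequality
$$\|M\|_F\le(\log d)^{O(1)}(\mathbb E_0f+\xi).$$

We can estimate $M$ to any inverse-polynomial accuracy by running the test on standard Gaussian $(y,z)$. This does not require knowing $A$ or $B$. Trying all $(i,l)$, we obtain a nonzero tensor $\hat M$ with
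$$|\langle\hat M,u^{\otimes i}\otimes v^{\otimes l}\rangle|\ge\rho\,\|\hat M\|_F,\qquad\rho=d^\gamma/k.$$
Here we used
$$\frac{k\Delta}\theta=\Omega\Big(\min\Big\{\frac k{r\theta},\frac k{\sqrt r}\Big\}\Big)=\Omega(d^{2\gamma}).$$

**Recovering the clique.** Let $e=i+l$, and list the normalized nonzero fibers of $\hat M$ along its first mode. Suppose that none has absolute inner product at least $\rho^{1/e}$ with the first factor. Replace each fiber by its norm. The new tensor has the same Frobenius norm. Since $u$ and $v$ are nonnegative, its normalized inner product with the remaining factors is at least $\rho^{1-1/e}$.

Repeating this step gives a list of polynomially many unit vectors. One of them, say $\hat u$, has absolute inner product at least $\rho^{1/e}\ge d^{\gamma/2}/\sqrt k$ with $u$ or with $v$.

In the first case, $G'^\top\hat u$ is standard Gaussian noise plus a signal supported on $B$. The signal has size at least $\mu d^{\gamma/2}$ in every coordinate of $B$. So the $k$ largest coordinates in absolute value are $B$, except with negligible probability. In the second case, $G'\hat u$ gives $A$ in the same way. Either set together with its common neighbors is the planted clique, except with probability $2d\cdot2^{-k}$.

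Choosing a list element and a case at random therefore finds the clique with probability $d^{-O(1)}$. All errors from simulating the Gaussian data and from estimation are superpolynomially small. This contradicts the conjecture. ∎

### B.4 Proof of Theorem 4.5

Assume that $\delta\le1$. Let $k=\lceil m^{\delta/2}\rceil$ and $\omega=k^3$. Fix $J=\lfloor m/(k+1)\rfloor$ disjoint groups $U_j$ of $k+1$ leaves. Given nonempty subsets $A_j$ of the first $k$ leaves of each group, let $P$ have density proportional to
$$\prod_{j\le J}\Big(1+\frac12\cos\frac{2\pi\omega X_{A_j}}{X_{U_j}}\Big).$$
In the hierarchy, the root splits into the groups and the leftover leaves. Each $U_j$ splits into $A_j$ and $U_j\setminus A_j$, and these split into leaves.

Under the uniform law $P_0$, all these families are independent and Dirichlet. The displayed density changes only the binary splits, each by a bounded factor. Since $\omega$ is an integer, that factor is symmetric in the two children, so the hierarchy determines $P$. This proves (a). The class has at most $2^m$ members, so (2) proves (b).

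For (c), take an LWE sample $(u,w)$ with secret $\mathbf 1_A$. Draw $z$ uniformly from the nonnegative integer vectors in $\mathbb Z^k$ with sum at most $\omega$, and put $x=(z+u)/\omega$. Reject unless $\sum_ix_i\le1$. If it is not rejected, accept $x$ with probability $(1+\cos2\pi w)/2$.

The vector $z+u$ is uniform on a set that lies between the simplices of sides $\omega$ and $\omega+k$. So the acceptance probability is $\Omega(1)$. Since $\omega x_A\equiv\langle u,\mathbf 1_A\rangle\pmod1$, an accepted $x$ has density proportional to $1+\frac12\cos2\pi\omega x_A$. If instead $w$ is uniform, an accepted $x$ is uniform on the simplex.

A hybrid argument over the groups now shows that $n+1$ samples from a random member $P$ are computationally indistinguishable from $n+1$ samples from $P_0$. The chance that some secret is zero is negligible.

Under $P_0$, the ratio $X_{A_j}/X_{U_j}$ has a unimodal density bounded by $k$. So $\omega X_{A_j}/X_{U_j}\bmod1$ has density $1+O(k/\omega)$. Each group therefore contributes a factor bounded away from one to the Hellinger affinity. Hence the affinity of $P$ and $P_0$ is at most $e^{-2c_2J}$ for an absolute constant $c_2>0$.

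Suppose that a forecaster as in (c) has $\mathrm{KL}(P\|Q)\le m^{1-\delta}=o(J)$ with probability $0.9$. Train it on $n$ samples, and accept if the last sample lies in $\{q>e^{c_2J}p_0\}$. By Lemma B.4 with $\mathcal E=\{p>p_0\}$, this test accepts with probability at least $0.8$ under $P$ and with probability $o(1)$ under $P_0$. This contradicts LWE. ∎
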